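\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\title{The Cost of Confidence for Normalized Descent Ascent with Prescribed Step Lengths in Nonconvex--Strongly Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The high-probability guarantee of Gao and Liu for the minimax algorithm NSGDA-M bounds the average primal gradient norm along a run, but the algorithm returns a single point. We determine what this difference costs for a class of methods containing NSGDA-M. The outer variable follows a normalized nonnegative combination of stochastic gradients, with deterministic step lengths. The inner variable follows any rule based on the iterates and the dual gradients. We assume generalized smoothness with $\min\{L_{x,0},L_{y,0}\}\ge4\mu$, where $\mu$ is the strong concavity modulus, a bounded dual gradient at the inner maximizer, a dual warm start, finite-variance primal noise and sub-Gaussian dual noise. For small accuracy $\epsilon$ and failure probability $\delta$, the optimal complexity in this class is $\Theta(\epsilon^{-4}+\epsilon^{-2}\log(1/\delta))$ for the average gradient norm and $\Theta(\epsilon^{-4}\log(1/\delta))$ for returning a stationary point. It is $\Theta(\epsilon^{-4}\delta^{-4})$ if the point is chosen from the iterates and dual gradients alone, as in NSGDA-M. The last lower bound holds with exact primal gradients and Gaussian dual noise. With a suitable output rule, NSGDA-M attains each bound when its primal gradients are clipped. If the primal noise is almost surely bounded, clipping is unnecessary and the first and third bounds remain tight.

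\medskip
\noindent{\bf Key words.} Minimax optimization; generalized smoothness; normalized stochastic gradient methods; lower bounds; high-probability complexity.

\section{Introduction}

This paper concerns the stochastic minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\cY}\ \cL(x,y):=\E_\xi[l(x,y;\xi)],
\end{equation}
in which $\cY\subseteq\R^m$ is closed and convex, and $\cL$ is $\mu$-strongly concave in $y$ but need not be convex in $x$. A point $x$ is $\epsilon$-stationary if the primal function $\Phi(x):=\max_{y\in\cY}\cL(x,y)$ satisfies $\|\nabla\Phi(x)\|\le\epsilon$. We ask how many stochastic gradients a normalized method needs to produce such a point with probability $1-\delta$.

Under Lipschitz smoothness, Lin et al.~\cite{lin} show that stochastic gradient descent ascent has complexity $\mathcal O(\epsilon^{-4})$ in expectation. Arjevani et al.~\cite{arjevani} show that this exponent is optimal already in minimization. Li et al.~\cite{li}, Zhang et al.~\cite{zwy} and Zhou~\cite{zhou} prove minimax lower bounds for zero-respecting methods, the last two with a linear factor in the condition number. These bounds concern expectation or constant confidence. For small $\delta$, Ghadimi and Lan~\cite{gl13} note in minimization that Markov's inequality gives a random iterate a complexity polynomial in $1/\delta$, and they reduce it by repeated runs and a validation phase. Laguel et al.~\cite{laguel} bound the average squared gradient norm of smoothed alternating descent ascent under light-tailed noise, with complexity $\mathcal O(\epsilon^{-4}+\epsilon^{-2}\log(1/\delta))$.

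Under the $(L_0,L_1)$-smoothness condition of Zhang et al.~\cite{zhsj}, it is natural to control the step length by normalization. Xian et al.~\cite{xian} analyze generalized smooth minimax problems and obtain a complexity that is made explicit in \cite{gaoliu} as $\mathcal O(\epsilon^{-4}\delta^{-4})$. Gao and Liu~\cite{gaoliu} combine normalized momentum~\cite{cm20} with stochastic gradient ascent. For the resulting algorithm, NSGDA-M, they obtain $\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$. Their theorem bounds
\[
\bar g_T:=\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|,
\]
whereas their algorithm returns a uniformly random iterate. The closest earlier lower bound that we know is due to H\"ubler et al.~\cite[Theorem~6]{hfh}. They show that, for normalized SGD in minimization with its tuned constant stepsize, the root mean square gradient norm can exceed the average norm by a polynomial factor.

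We determine how far the guarantee of \cite{gaoliu} can be improved by changing the step lengths, the momentum, the batch sizes, the inner solver or the output rule. For the normalized schemes of Definition~\ref{def:scheme}, under Assumptions~\ref{a:init}--\ref{a:noise} with $\min\{L_{x,0},L_{y,0}\}\ge4\mu$, the optimal complexities for small $\epsilon$ and $\delta$ are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Required with probability $1-\delta$ & Complexity\\
\midrule
$\bar g_T\le\epsilon$ & $\Theta(\epsilon^{-4}+\epsilon^{-2}\log(1/\delta))$\\
$\epsilon$-stationary output, chosen from all observations & $\Theta(\epsilon^{-4}\log(1/\delta))$\\
$\epsilon$-stationary output, chosen from iterates and dual gradients & $\Theta(\epsilon^{-4}\delta^{-4})$\\
\bottomrule
\end{tabular}
\end{center}
The first and third lines also hold under the stronger noise assumption of \cite{gaoliu}, and NSGDA-M then attains them without modification. Thus its bound on $\bar g_T$ can be improved to an additive logarithm, while the point it returns costs $\delta^{-4}$ under every tuning. Our lower bound in the second line uses primal noise of finite variance. We do not settle it for almost surely bounded noise.

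The lower bounds for returned points come from one construction with a scalar outer variable. With constant probability every observed primal derivative is negative, so $x^t$ moves to the right at its prescribed speed. Yet $\Phi$ is bounded below, because it regains height through inner coordinates whose optimal values no inner solver can learn in time. The height regained per unit length is of order $T^{-1/4}$. This pays for slopes steeper than $\epsilon$ on a fraction of the line of order $T^{-1/4}/\epsilon$. Hiding ascents between query points is a known device in one dimension~\cite{chewi,hfh}. Here the ascents stay hidden even at the points that are queried.

Section~\ref{sec:prelim} describes the methods and the assumptions. In Section~\ref{sec:analysis}, Subsection~\ref{sec:lower} proves the lower bounds, Subsection~\ref{sec:upper} proves the upper bounds, and Subsection~\ref{sec:tight} combines them.

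\medskip
\noindent\textbf{Notation.}
Norms are Euclidean, $v/\|v\|:=0$ for $v=0$, and $(s)_+:=\max\{s,0\}$. We write $\operatorname{proj}_{\cY}$ for the projection onto $\cY$ and $\operatorname{clip}_\Gamma$ for the projection onto the centered ball of radius $\Gamma$. The positive constants $c,C$ may change from line to line. They, and the constants in $\mathcal O$ and $\Theta$, depend only on the constants in the assumptions and not on the dimensions.

\section{Preliminaries and Algorithm}\label{sec:prelim}

One oracle call at $(x^t,y^t)$ uses a fresh sample $\xi^t$ and returns estimates $G_x^t,G_y^t$ of the two partial gradients. Algorithm~\ref{alg} with $\Gamma=\infty$ and Option~I is the method of \cite{gaoliu}. Clipping before a normalized momentum step is due to Cutkosky and Mehta~\cite{cm21}. Option~II needs no additional oracle calls.

\begin{algorithm}[ht]
\caption{NSGDA-M with optional clipping and two output rules}\label{alg}
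\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $y^0\in\cY$, $T$, $\eta_x,\eta_y>0$, $\beta\in(0,1)$, $\Gamma\in(0,\infty]$, $J\ge1$. Set $m^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $m^{t+1}=\beta m^t+(1-\beta)\operatorname{clip}_\Gamma(G_x^t)$, \quad $x^{t+1}=x^t-\eta_x m^{t+1}/\|m^{t+1}\|$.
\STATE $y^{t+1}=\operatorname{proj}_{\cY}(y^t+\eta_yG_y^t)$.
\ENDFOR
\STATE \textbf{Option I:} return $x^t$ for a uniform index $t\in\{0,\dots,T-1\}$.
\STATE \textbf{Option II:} draw $J$ independent uniform indices from $\{\lceil T/2\rceil,\dots,T-1\}$, and return $x^t$ for a drawn index with the smallest $\|m^{t+1}\|$.
\end{algorithmic}
\end{algorithm}

\begin{defn}\label{def:scheme}
A \emph{normalized scheme} with horizon $T$ has deterministic step lengths $\eta_0,\dots,\eta_{T-1}\ge0$ and a random seed. After the oracle call at $(x^t,y^t)$ it sets
\[
x^{t+1}=x^t-\eta_t\frac{m^{t+1}}{\|m^{t+1}\|},\qquad m^{t+1}=\sum_{i=0}^t\alpha_{t,i}G_x^i .
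\]
The weights $\alpha_{t,i}\ge0$ are not all zero and may depend on the seed and all observations so far. The point $y^{t+1}\in\cY$ is any measurable function of the seed, $x^0,\dots,x^{t+1}$, $y^0,\dots,y^t$ and $G_y^0,\dots,G_y^t$.

An \emph{output rule} is a measurable function $\widehat x\in\R^n$ of the seed, all iterates and all oracle answers. It is \emph{blind} if it depends only on the seed, the iterates and the dual answers $G_y^t$.
\end{defn}

A scheme may depend on the dimensions and on the constants below. Taking $\eta_t=0$ at suitable times gives mini-batches, alternating updates and nested inner loops. A random iterate with fixed probabilities, the last iterate and an average of iterates are all blind outputs. The definition excludes random or data-dependent primal step lengths, and validation phases that jump back to earlier points.

Let $y^*(x)$ be the inner maximizer and $\Phi^*:=\inf\Phi$. Let $\cF_t$ be generated by the seed and $\xi^0,\dots,\xi^{t-1}$, and put $\zeta_x^t:=G_x^t-\nabla_x\cL(x^t,y^t)$ and $\zeta_y^t:=G_y^t-\nabla_y\cL(x^t,y^t)$. All constants in the following assumptions are positive, except that $B$ may be zero.

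\begin{ass}\label{a:init}
$\Phi(x^0)-\Phi^*\le\Delta$ and $\|y^0-y^*(x^0)\|\le1/(16L_{x,1})$.
\end{ass}

\begin{ass}\label{a:concave}
The set $\cY$ is $\R^m$ or is nonempty, compact and convex. For every $x$, the function $\cL(x,\cdot)$ is $\mu$-strongly concave and $\|\nabla_y\cL(x,y^*(x))\|\le B$.
\end{ass}

\begin{ass}\label{a:smooth}
For $\bullet\in\{x,y\}$ and all $\mathbf u,\mathbf u'\in\R^{n+m}$ with $\|\mathbf u-\mathbf u'\|\le1/L_{x,1}+1/L_{y,1}$,
\[
\|\nabla_\bullet\cL(\mathbf u)-\nabla_\bullet\cL(\mathbf u')\|\le\bigl(L_{\bullet,0}+L_{\bullet,1}\|\nabla_\bullet\cL(\mathbf u)\|\bigr)\|\mathbf u-\mathbf u'\|.
\]
\end{ass}

\begin{ass}\label{a:noise}
Given $\cF_t$, both $\zeta_x^t$ and $\zeta_y^t$ have mean zero, $\E[\|\zeta_x^t\|^2\mid\cF_t]\le\sigma_x^2$, and $\PP(\|\zeta_y^t\|\ge\lambda\mid\cF_t)\le2\exp(-\lambda^2/(2\sigma_y^2))$ for all $\lambda\ge0$.
\end{ass}

\begin{ass}\label{a:bounded}
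$\|\zeta_x^t\|\le\sigma_x$ almost surely.
\end{ass}

Assumptions~\ref{a:init}--\ref{a:bounded} are the conditions on the problem in \cite[Theorem~3.5]{gaoliu}, with the initial gap given a name. We use Assumption~\ref{a:bounded} only where we say so. Throughout,
\[
\kappa:=\frac{L_{y,0}+L_{y,1}B}{\mu},\quad L_0:=(1+\kappa)L_{x,0},\quad L_1:=(1+\kappa)L_{x,1},\quad L:=\min\{L_{x,0},L_{y,0}\}.
\]

\section{Complexity Analysis}\label{sec:analysis}

We begin with two lemmas that are needed for the upper bounds.

\begin{lem}[{\cite[Lemmas~3.1 and~3.2]{gaoliu}}]\label{lem:smooth}
Suppose Assumptions~\ref{a:init}--\ref{a:smooth} hold. Then $\nabla\Phi(x)=\nabla_x\cL(x,y^*(x))$. If $\|x'-x\|\le1/L_1$ and $g:=\|\nabla\Phi(x)\|$, then
\begin{gather*}
\|y^*(x')-y^*(x)\|\le\kappa\|x'-x\|,\qquad \|\nabla\Phi(x')-\nabla\Phi(x)\|\le(L_0+L_1g)\|x'-x\|,\\
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12(L_0+L_1g)\|x'-x\|^2 .
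\end{gather*}
\end{lem}

The choice $x'=x-\nabla\Phi(x)/(L_0+L_1g)$ gives
\begin{equation}\label{eq:gapgrad}
g^2\le2(L_0+L_1g)\,(\Phi(x)-\Phi^*).
\end{equation}
The next lemma combines the moment generating function recursion of \cite{cutler} with an exponential supermartingale of the kind used in \cite{laguel}.

\begin{lem}\label{lem:conc}
Let $W_t\ge0$ be adapted to $(\cF_t)$, with $W_0$ deterministic. Suppose that $\theta>0$, $\gamma\in(0,1)$ and $\bar w\ge0$ satisfy
\begin{equation}\label{eq:mgf}
\E[e^{\theta W_{t+1}}\mid\cF_t]\le\exp\bigl(\theta((1-\gamma)W_t+\gamma\bar w)\bigr),\qquad 0\le t<T.
\end{equation}
Let $\lambda\ge0$, and let $p_0,\dots,p_T\ge0$ be numbers with sum at most one. Each of the following holds with probability at least $1-e^{-\lambda}$:
\[
\text{\rm(a)}\ \sum_ip_iW_i\le W_0\sum_ip_i(1-\gamma)^i+\bar w+\frac\lambda\theta,\qquad
\text{\rm(b)}\ \frac1T\sum_{t=0}^TW_t\le\frac{W_0}{\gamma T}+\bar w+\frac{\lambda}{\theta\gamma T}.
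\]
\end{lem}

\begin{proof}
By Jensen's inequality, \eqref{eq:mgf} holds for every $\theta'\in[0,\theta]$ in place of $\theta$. Induction on $t$ gives $\E e^{\theta'W_t}\le\exp(\theta'((1-\gamma)^tW_0+\bar w))$ for all such $\theta'$. H\"older's inequality gives $\E\exp(\theta\sum_ip_iW_i)\le\prod_i(\E e^{\theta W_i})^{p_i}$, and (a) follows from Markov's inequality. For (b), the process $\exp(\theta(W_t+\gamma\sum_{i<t}W_i-t\gamma\bar w))$ is a supermartingale. Apply Markov's inequality at time $T$ and use $W_T\ge\gamma W_T$.
\end{proof}

\subsection{Lower bounds for normalized schemes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose $L\ge4\mu$ and $0<\epsilon\le\sqrt{L\Delta/2000}$. Put
\[
T_\epsilon:=\frac{L^2\Delta\sigma_y^2}{180000\,\mu\,\epsilon^4}.
\]
Fix a normalized scheme with horizon $T$ and an output rule $\widehat x$.

{\rm(a)} If the rule is blind, there is an instance satisfying Assumptions~\ref{a:init}--\ref{a:bounded}, with exact primal gradients, for which
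\[
\PP(\|\nabla\Phi(\widehat x)\|>\epsilon)\ge\frac1{320}\min\Bigl\{1,\Bigl(\frac{T_\epsilon}T\Bigr)^{1/4}\Bigr\}.
\]

{\rm(b)} If the rule is arbitrary and $\epsilon\le\sigma_x/8$, there is an instance satisfying Assumptions~\ref{a:init}--\ref{a:noise} for which
\[
\PP(\|\nabla\Phi(\widehat x)\|>\epsilon)\ge\frac1{320}\min\Bigl\{1,\Bigl(\frac{T_\epsilon}T\Bigr)^{1/4}\Bigr\}\exp\Bigl(-\frac{25600\,T\epsilon^4}{L\Delta\sigma_x^2}\Bigr).
\]
In both cases $n=1$, $\cY=\R^m$ with $m=T\lceil1800\log(4T)\rceil$, the gradient of $\cL$ is $L$-Lipschitz, $x^0=0$ and $y^0=y^*(0)=0$. The dual noise is Gaussian, with a covariance that depends on $x$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Define the scales
\[
K:=4\max\{1,(T/T_\epsilon)^{1/4}\},\qquad b:=\frac{4\epsilon}K,\qquad w:=\frac{10b}L,\qquad A:=bw,
\]
and the numbers
\[
D:=\frac\Delta A,\qquad M:=\frac{\sigma_y^2}{1800\mu A},\qquad V:=\frac{5TK^2}D,\qquad q:=\frac1{20K},\qquad N:=\lceil1800\log(4T)\rceil .
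\]
Substitution gives
\begin{equation}\label{eq:scales}
MD=T_\epsilon(K/4)^4\ge T,\qquad \frac{K^2}D=\frac{160\epsilon^2}{L\Delta}\le\frac2{25},\qquad V=\frac{800\,T\epsilon^2}{L\Delta}.
\end{equation}
We work in the coordinates $u=x/w$ and $z=\sqrt{\mu/A}\,y\in\R^{NT}$. If the scheme always moves to the right, it visits the deterministic positions $u_t:=\sum_{i<t}\eta_i/w$.

For an integer $j\ge0$, count the times $t<T$ with $u_t\in[j,j+1)$. Call cell $j$ \emph{empty} if the count is zero, \emph{slow} if it exceeds $M$, and \emph{fast} otherwise. There are at most $T/M\le D$ slow cells. Give each fast cell $j$ its own block $z_j\in\R^N$ of coordinates of $z$.

Let $\rho(u):=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\rho'\le3/2$, and $|\rho''|\le6$ almost everywhere. For $h\in[0,1]$ let
\[
\psi(h):=\max_{v\in\R}\,(h\sin v-v^2).
\]
The maximizer $v(h)$ solves $h\cos v=2v$ and lies in $[0,1/2]$. Since $\psi'=\sin v$ and $v'=\cos v/(2+h\sin v)$,
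\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad 0\le\psi'\le\tfrac12,\qquad 0\le\psi''\le\tfrac12,\qquad \psi(1)\ge\sin\tfrac12-\tfrac14>\tfrac15 .
\end{equation}

For $k\in\mathbb Z$ define the tent $\Lambda_k(u):=(K-|u-kK|)_+$. At most two tents are positive at any point. The sum of any family of tents is $1$-Lipschitz and takes values in $[0,K]$. Let $H$ consist of all $k<0$, together with those $k\ge0$ for which $\Lambda_k(u_t)>0$ at more than $V$ times $t<T$. Then $H$ has at most $2T/V$ nonnegative elements. For $d\in\{2,3\}$ let
\[
\mathcal A_d:=\{S\subseteq\mathbb Z\setminus H:\ |S\cap[0,i)|\le2qi+d\ \text{ for all integers } i\ge0\}.
\]

Given $S\subseteq\mathbb Z\setminus H$ and signs $s_{ji}\in\{-1,1\}$, put $\cL(x,y):=A\bar\cL(u,z)$, where
\begin{align*}
\bar\cL(u,z):={}&-\frac u{10}-\int_0^u\sum_{k\in H\cup S}\Lambda_k(v)\,dv+\sum_{j\text{ empty}}\psi(\rho(u-j))\\
&+\sum_{j\text{ fast}}\rho(u-j)\,R_j(z)-\|z\|^2,\qquad\quad R_j(z):=\frac1N\sum_{i=1}^Ns_{ji}\sin(\sqrt N z_{ji}).
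\end{align*}
Let $p:=1$ in case (a) and $p:=16\epsilon^2/\sigma_x^2\le1/4$ in case (b). A sample $\xi$ consists of independent Bernoulli$(p)$ variables $\chi_k$ and an independent vector $\Xi\sim\mathcal N(0,(900M/N)I_N)$. The oracle returns
\[
G_x=b\Bigl(\partial_u\bar\cL-\sum_{k\in S}\Bigl(\frac{\chi_k}p-1\Bigr)\Lambda_k(u)\Bigr),\qquad
G_y=\sqrt{A\mu}\,\bigl(\nabla_z\bar\cL+\Xi_{[u]}\bigr).
\]
Here $\Xi_{[u]}$ equals $\Xi$ in block $j$ if $u$ lies in a fast cell $j$, and all its other coordinates are zero.

\medskip
\emph{Step 2: the assumptions hold when $S\in\mathcal A_3$.} The Hessian $\nabla_{zz}^2\bar\cL$ is diagonal with entries in $[-3,-1]$, so $\cL$ is $\mu$-strongly concave in $y$. Since $\cY=\R^m$, Assumption~\ref{a:concave} holds. Also $y^*(0)=0$.

The gradient of $\bar\cL$ is continuous and piecewise continuously differentiable. At each $u$ at most one of the functions $\rho(\cdot-j)$ is changing. Using $|R_j|\le1$, $\|\nabla R_j\|\le1$ and \eqref{eq:psi}, we get $|\partial^2_{uu}\bar\cL|\le7$ and $\|\partial_u\nabla_z\bar\cL\|\le3/2$ almost everywhere. Since $A/w^2=L/10$ and $\mu\le L/4$,
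\[
\|\nabla^2\cL\|\le\max\{7L/10,\,3\mu\}+\tfrac32\sqrt{L\mu/10}\le L .
\]
Hence $\nabla\cL$ is $L$-Lipschitz, which implies Assumption~\ref{a:smooth}.

The oracle is unbiased. The primal noise is zero in case (a), and its variance is at most $(bK)^2/p=\sigma_x^2$ in case (b). Where the dual noise is nonzero, it is $\mathcal N(0,\sigma_y^2I_N/(2N))$ in one block. Therefore
\[
\E\exp\bigl(\|\zeta_y\|^2/(2\sigma_y^2)\bigr)\le(1-1/(2N))^{-N/2}\le2,
\]
and Assumption~\ref{a:noise} follows.

Maximizing one coordinate at a time gives $\Phi(x)=A\bar\Phi(x/w)$, where
\[
\bar\Phi(u)=-\frac u{10}-\int_0^u\sum_{k\in H\cup S}\Lambda_k(v)\,dv+\sum_{j\ge0\text{ not slow}}\psi(\rho(u-j)).
\]
For $u\le0$ we have $\bar\Phi(u)\ge0=\bar\Phi(0)$. Let $u>0$. Each tent has area $K^2$, so $H$ contributes at most $2TK^2/V=2D/5$ to the integral. The set $S$ contributes at most
\[
K^2\bigl(2q(u/K+2)+3\bigr)\le u/10+4K^2 .
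\]
The last sum is at least $(u-1-D)/5$. By \eqref{eq:scales},
\[
\bar\Phi(0)-\bar\Phi(u)\le\frac{3D}5+4K^2+\frac15\le\frac{3D}5+5K^2\le D .
\]
This proves Assumption~\ref{a:init}.

Finally, if $k\in H\cup S$ and $|u-kK|\le K/2$, then $\bar\Phi'(u)\le-K/2+3/4<-K/4$, because $K\ge4$. As $bK/4=\epsilon$,
\begin{equation}\label{eq:bad}
k\in H\cup S\ \text{ and }\ |x/w-kK|\le K/2\quad\Longrightarrow\quad|\Phi'(x)|>\epsilon .
\end{equation}

\emph{Step 3: with probability at least $3/4$ the scheme always moves to the right.} Draw the signs independently and uniformly. Define the \emph{planned run} by forcing $x^t=wu_t$ and letting the inner solver act on the resulting observations. Its dual iterates $z^t$ and dual answers do not depend on $S$ or on the Bernoulli variables. Let $\mathcal E$ be the event that, in the planned run,
\[
R_j(z^t)<1/15\quad\text{whenever $t<T$ and $u_t$ lies in a fast cell $j$.}
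\]
No $u_t$ with $t<T$ lies in an empty cell, and the tents contribute nonpositive terms to $G_x$. Since $\frac32\cdot\frac1{15}=\frac1{10}$, every primal answer is strictly negative on $\mathcal E$, and so is every $m^{t+1}$. By induction on $t$, the actual run equals the planned run on $\mathcal E$.

Fix $t$ with $u_t$ in a fast cell $j$. The signs $s_j=(s_{ji})_i$ enter the rescaled dual answers only through the vector
\[
\rho(u-j)\nabla R_j(z),
\]
which is supported on block $j$ and has norm at most one. Since $u_0\le\dots\le u_t$, this vector vanishes at all calls before time $t$ except those in cell $j$. There are at most $M$ of these, and at each of them block $j$ carries the noise $\Xi$.

Let $\mathbb Q$ be the joint law of the signs, the seed and the dual answers before time $t$ when this vector is omitted from the answers. Under $\mathbb Q$, the point $z^t$ is independent of $s_j$, so Hoeffding's inequality gives $\mathbb Q(R_j(z^t)\ge1/15)\le e^{-N/450}$. The density $Z=d\PP/d\mathbb Q$ is a product of at most $M$ Gaussian likelihood ratios. Each has a predictable shift of norm at most one, hence conditional second moment at most $e^{N/(900M)}$. Thus $\E_{\mathbb Q}Z^2\le e^{N/900}$, and the Cauchy--Schwarz inequality gives
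\[
\PP(R_j(z^t)\ge1/15)\le\bigl(e^{N/900}e^{-N/450}\bigr)^{1/2}=e^{-N/1800}\le\frac1{4T}.
\]
A union bound yields $\PP(\mathcal E)\ge3/4$.

\medskip
\emph{Step 4: the output falls under a tent.} Put each $k\notin H$ into $S$ with probability $q$, independently of everything else. Since $1+q\le2^{2q}$, the process $2^{|S\cap[0,i)|-2qi}$ is a supermartingale starting at one. Ville's maximal inequality gives $\PP(S\in\mathcal A_2)\ge3/4$. By independence, $\PP(\mathcal E\cap\{S\in\mathcal A_2\})\ge9/16$.

Apply the output rule to the planned run, and let $\widehat k$ be the integer nearest to $\widehat x/(wK)$, with ties broken upward. Define
\[
\mathcal U:=\mathcal E\cap\{S\in\mathcal A_3\}\cap\{\widehat k\in H\cup S\}.
\]
For $k\notin H$, let $\mathcal B_k$ be the event that $\mathcal E$ occurs, $S\setminus\{k\}\in\mathcal A_2$, and the planned run with $S\setminus\{k\}$ in place of $S$ has $\widehat k=k$. Then
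\begin{equation}\label{eq:cover}
\mathcal E\cap\{S\in\mathcal A_2\}\subseteq\mathcal U\cup\bigcup_{k\notin H}\mathcal B_k .
\end{equation}
In case (a), let $\mathcal C_k:=\{k\in S\}$ and $\pi:=q$. In case (b), let $\mathcal C_k$ be the event that $k\in S$ and that $\chi_k=0$ at every call $t$ with $\Lambda_k(u_t)>0$, and let $\pi:=q(1-p)^V\ge qe^{-2pV}$. In both cases $\mathcal C_k$ is independent of $\mathcal B_k$, and $\PP(\mathcal C_k)\ge\pi$.

On $\mathcal C_k$, deleting $k$ from $S$ changes nothing that the output rule sees in the planned run. In case (a) this is because the rule is blind. In case (b) it is because tent $k$ appears in no oracle answer. Hence $\mathcal B_k\cap\mathcal C_k\subseteq\mathcal U\cap\{\widehat k=k\}$. Summing over $k$ gives $\PP(\mathcal U)\ge\pi\sum_k\PP(\mathcal B_k)$. By \eqref{eq:cover},
\[
9/16\le(1+1/\pi)\,\PP(\mathcal U),\qquad\text{so}\qquad\PP(\mathcal U)\ge\pi/4 .
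\]
Consequently, for some fixed signs and some fixed $S\in\mathcal A_3$, the conditional probability of $\mathcal U$ is at least $\pi/4$. On $\mathcal U$ the actual output satisfies $|\Phi'(\widehat x)|>\epsilon$ by \eqref{eq:bad}. Substituting $q$, $p$ and $V$ gives both bounds.
\end{proof}

For $\delta<1/320$, Theorem~\ref{thm:lower}(a) shows that a blind output needs at least an absolute constant times $(L/\mu)L\Delta\sigma_y^2(\epsilon\delta)^{-4}$ oracle calls. At constant confidence this has the same form as the bounds in \cite{zwy,zhou}, which apply to a different class of methods. The instances are Lipschitz smooth, so the obstruction does not come from unbounded curvature.

The formulation in \cite{gaoliu} also asks each sample function to be strongly concave in $y$, and our instances can be written in that form. The scheme can reach only finitely many values of $u$. Choose smooth functions $\iota_j$ that are constant near each such value and agree there with the value of the indicator of cell $j$. In $\bar\cL$, replace $\Lambda_k$ by $\chi_k\Lambda_k/p$ for $k\in S$, and add $\sum_{j\text{ fast}}\iota_j(u)\langle\Xi,z_j\rangle$. After rescaling, the resulting $l(x,y;\xi)$ has mean $\cL$ and is $\mu$-strongly concave in $y$. Its gradient equals our oracle at every point that the scheme can query.

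\subsection{High-probability upper bounds for NSGDA-M}\label{sec:upper}

The next proof uses the descent inequality and the stopped tracking error of \cite{gaoliu}. To obtain an additive logarithm, we concentrate the time averages of the errors instead of bounding each error separately.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:init}--\ref{a:noise} hold. There are $\omega_0,c,C>0$, depending only on the constants in these assumptions, with the following property. Let $0<\omega\le\omega_0$ and $T\ge\omega^{-4}$, and run Algorithm~\ref{alg} with
\[
1-\beta=\mu\eta_y=\frac1{T\omega^2},\qquad\eta_x=\frac1{T\omega},\qquad\Gamma=\frac1\omega,\qquad J=\lceil T\omega^4\rceil .
\]

{\rm(a)} With probability at least $1-e^{-cT\omega^2}$, we have $\bar g_T\le C\omega$ and $\max_{t\le T}\|\nabla\Phi(x^t)\|\le C$.

{\rm(b)} The output of Option~II satisfies $\PP(\|\nabla\Phi(\widehat x)\|>C\omega)\le Ce^{-cT\omega^4}$.

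\noindent If Assumption~\ref{a:bounded} also holds, both conclusions hold with $\Gamma=\infty$.
\end{theorem}

\begin{proof}
Write $a:=1-\beta$, $g_t:=\|\nabla\Phi(x^t)\|$, $e_t:=y^t-y^*(x^t)$ and $h_t:=\nabla_x\cL(x^t,y^t)$. Then
\[
a\le\omega^2,\qquad \eta_x=a\omega,\qquad aT=\omega^{-2},\qquad T\le a^{-2}.
\]
We take $\omega_0\le1/2$ so small that $L_1\omega\le1/8$ and $\kappa^2a\le1/2$, and decrease it finitely many more times below.

\medskip
\emph{Step 1: dual tracking.} Let $r:=1/(8L_{x,1})$, let $\tau$ be the first $t$ with $\|e_t\|>r$, and put $W_t:=\|e_t\|^2\mathbf 1_{\{t\le\tau\}}$. For $t<\tau$ define
\[
v_t:=e_t+\eta_y\bigl(\nabla_y\cL(x^t,y^t)-\nabla_y\cL(x^t,y^*(x^t))\bigr).
\]
Assumptions~\ref{a:concave} and~\ref{a:smooth} give $\|v_t\|^2\le(1-2a+\kappa^2a^2)W_t\le(1-3a/2)W_t$. The point $y^*(x^t)$ is fixed by the exact projected ascent step. Nonexpansiveness of the projection and Lemma~\ref{lem:smooth} therefore give $\|e_{t+1}\|\le\|v_t+\eta_y\zeta_y^t\|+\kappa a\omega$. By Young's inequality with parameter $a/2$,
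\[
W_{t+1}\le(1-a)W_t+\frac{(2+a)a}\mu\langle v_t,\zeta_y^t\rangle+\frac{2a^2}{\mu^2}\|\zeta_y^t\|^2+3\kappa^2a\omega^2 .
\]
Given $\cF_t$, Assumption~\ref{a:noise} implies $\E e^{\langle v,\zeta_y^t\rangle}\le e^{C\|v\|^2}$ for all $v$, and $\E e^{s\|\zeta_y^t\|^2}\le e^{Cs}$ for $0\le s\le c$; see \cite[Proposition~2.5.2]{vershynin}. Take $\theta=c_1/a$ with $c_1$ a small constant. The Cauchy--Schwarz inequality gives
\[
\E[e^{\theta W_{t+1}}\mid\cF_t]\le\exp\bigl(\theta((1-a+Cc_1a)W_t+Ca\omega^2)\bigr).
\]
Fix $c_1$ with $Cc_1\le1/2$. Then \eqref{eq:mgf} holds with $\gamma=a/2$ and $\bar w=C\omega^2$. It also holds for $t\ge\tau$, where $W_{t+1}=0$.

We have $W_0\le r^2/4$, and $\bar w\le r^2/4$ for small $\omega_0$. Lemma~\ref{lem:conc}(a) with a single weight and $\lambda=\theta r^2/2$ gives $\PP(\tau=t)\le\PP(W_t>r^2)\le e^{-c/a}$. Lemma~\ref{lem:conc}(b) with $\lambda=1/a$ gives $\sum_{t\le T}W_t\le CT\omega^2$ with probability at least $1-e^{-1/a}$.

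\medskip
\emph{Step 2: primal noise.} Decompose $\operatorname{clip}_\Gamma(G_x^t)=h_t+b_t+\tilde\zeta_t$, where $b_t$ is $\cF_t$-measurable and $\E[\tilde\zeta_t\mid\cF_t]=0$. We claim that
\begin{equation}\label{eq:clip}
\|\tilde\zeta_t\|\le\frac2\omega,\qquad\E[\|\tilde\zeta_t\|^2\mid\cF_t]\le\sigma_x^2,\qquad\|b_t\|\le\sigma_x^2\omega\ \text{ if }\ \|h_t\|\le\frac1{2\omega}.
\end{equation}
For $\Gamma=1/\omega$ the first bound is immediate, and the second follows because clipping is nonexpansive. For the third, the length removed by clipping is at most $(\|\zeta_x^t\|-1/(2\omega))_+\le\omega\|\zeta_x^t\|^2$. If Assumption~\ref{a:bounded} holds and $\Gamma=\infty$, then $b_t=0$ and \eqref{eq:clip} holds for $\omega\le2/\sigma_x$. The rest of the proof uses $\Gamma$ only through \eqref{eq:clip}.

Let $\nu_0:=0$, $\nu_{t+1}:=\beta\nu_t+a\tilde\zeta_t$ and $Q_t:=(\omega^2+\|\nu_t\|^2)^{1/2}$. The function $(\omega^2+\|\cdot\|^2)^{1/2}$ is convex and $1$-Lipschitz, and its gradient is $(1/\omega)$-Lipschitz. Hence there is an $\cF_t$-measurable $v_t'$ with $\|v_t'\|\le1$ such that
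\[
Q_{t+1}\le\beta Q_t+a\omega+a\langle v_t',\tilde\zeta_t\rangle+\frac{a^2}{2\omega}\|\tilde\zeta_t\|^2 .
\]
Let $X$ be the sum of the last two terms, multiplied by $\omega/(4a)$. Then $|X|\le\omega\|\tilde\zeta_t\|/2\le1$, so
\[
\E[e^X\mid\cF_t]\le1+\E[X+X^2\mid\cF_t]\le e^{\sigma_x^2\omega^2/2}.
\]
Thus $Q_t$ satisfies \eqref{eq:mgf} with $\theta=\omega/(4a)$, $\gamma=a$ and $\bar w=(1+2\sigma_x^2)\omega$. Lemma~\ref{lem:conc}(b) with $\lambda=1/a$ gives $\sum_{t\le T}\|\nu_t\|\le CT\omega$ with probability at least $1-e^{-1/a}$. Together with Step~1 and the Cauchy--Schwarz inequality, this shows that the event
\[
\mathcal G:=\Bigl\{\tau>T,\ \ \sum_{t\le T}(\|e_t\|+\|\nu_t\|)\le CT\omega\Bigr\}
\]
fails with probability at most $a^{-2}e^{-c/a}+2e^{-1/a}$. After decreasing $c$ and $\omega_0$, this is at most $e^{-cT\omega^2}$.

\medskip
\emph{Step 3: descent.} We show by induction on $k\le T$ that, on $\mathcal G$,
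\begin{equation}\label{eq:induction}
\Phi(x^k)-\Phi^*+\frac{\eta_x}4\sum_{t<k}g_t\le C_1,
\end{equation}
where $C_1\ge\Delta$ is a constant fixed below. The case $k=0$ is Assumption~\ref{a:init}, and \eqref{eq:gapgrad} gives $g_0\le C$.

Suppose \eqref{eq:induction} holds at all indices below $k$. By \eqref{eq:gapgrad}, the values $g_t$ with $t<k$ are bounded in terms of $C_1$. Hence $\|h_t\|\le g_t+(L_{x,0}+L_{x,1}g_t)r\le1/(2\omega)$ for small $\omega_0$. Unrolling the momentum recursion, the error $d_t:=m^{t+1}-\nabla\Phi(x^t)$ is
\[
d_t=\nu_{t+1}-\beta^{t+1}\nabla\Phi(x^0)+\sum_{i<t}\beta^{t-i}\bigl(\nabla\Phi(x^i)-\nabla\Phi(x^{i+1})\bigr)+a\sum_{i\le t}\beta^{t-i}\bigl(b_i+h_i-\nabla\Phi(x^i)\bigr).
\]
For $t<k$, Lemma~\ref{lem:smooth}, Assumption~\ref{a:smooth} and \eqref{eq:clip} give
\begin{equation}\label{eq:error}
\|d_t\|\le\|\nu_{t+1}\|+\beta^{t}g_0+a\sum_{i\le t}\beta^{t-i}\Bigl[\sigma_x^2\omega+(L_{x,0}+L_{x,1}g_i)\bigl((1+\kappa)\omega+\|e_i\|\bigr)\Bigr].
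\end{equation}
The coefficient of $g_i$ in the bracket is at most $L_1\omega+L_{x,1}r\le1/4$. Since $g_0/a=g_0T\omega^2$, summation yields
\[
\sum_{t<k}\|d_t\|\le\frac14\sum_{t<k}g_t+CT\omega,
\]
where $C$ does not depend on $C_1$. Moreover $\langle\nabla\Phi(x^t),m^{t+1}/\|m^{t+1}\|\rangle\ge g_t-2\|d_t\|$, also when $m^{t+1}=0$. By Lemma~\ref{lem:smooth},
\[
\Phi(x^{t+1})\le\Phi(x^t)-\eta_xg_t+2\eta_x\|d_t\|+\tfrac12\eta_x^2(L_0+L_1g_t).
\]
Sum over $t<k$, and use $L_1\eta_x\le1/8$, $\eta_x\le\omega$ and $\eta_xT\omega=1$. The left side of \eqref{eq:induction} is then at most $\Delta+C$, with $C$ independent of $C_1$. The choice $C_1:=\Delta+C$ closes the induction. Now \eqref{eq:induction} and \eqref{eq:gapgrad} prove (a).

\medskip
\emph{Step 4: selection.} Fix $t$ with $T/2\le t<T$, and put $p_i:=a\beta^{t-i}$ for $i\le t$. Then $\beta^t\le e^{-1/(2\omega^2)}\le C\omega$. On $\mathcal G$ we have $g_i\le C$, so \eqref{eq:error} gives
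\[
\|d_t\|\le Q_{t+1}+C\omega+C\Bigl(\sum_{i\le t}p_iW_i\Bigr)^{1/2}.
\]
Also $\sum_ip_i(1-a/2)^i\le aT(1-a/2)^t\le\omega^{-2}e^{-1/(4\omega^2)}\le C\omega^2$. Apply Lemma~\ref{lem:conc}(a) to $Q$ and to $W$ with $\lambda=T\omega^4=\omega^2/a$. It gives
\[
\PP\bigl(\mathcal G\cap\{\|d_t\|>C\omega\}\bigr)\le2e^{-T\omega^4}.
\]
Option~II samples from at least $T/3$ indices. On $\mathcal G$, at least half of them satisfy $g_t\le6\bar g_T\le C\omega$. The drawn indices are independent of the run. Therefore, except with probability
\[
e^{-cT\omega^2}+2^{-J}+2Je^{-T\omega^4}\le Ce^{-cT\omega^4},
\]
where $c$ may have been decreased, some drawn index has $g_t\le C\omega$ and all drawn indices have $\|d_t\|\le C\omega$. The one with the smallest $\|m^{t+1}\|$ then has $g_t\le3C\omega$, which proves (b).
\end{proof}

Under the assumptions of \cite[Theorem~3.5]{gaoliu}, part (a) replaces the bound $C(\log(2T/\delta)/T)^{1/4}$ on $\bar g_T$ by $C\bigl(T^{-1/4}+\sqrt{\log(1/\delta)/T}\bigr)$, for $T\ge C\log(2/\delta)$. This is the additive form that Laguel et al.~\cite{laguel} obtain for a different method under Lipschitz smoothness.

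\subsection{Optimal dependence on the failure probability}\label{sec:tight}

Fix the constants in Assumptions~\ref{a:init}--\ref{a:noise}. Let $T_{\rm avg}$ be the least horizon for which some normalized scheme has $\PP(\bar g_T>\epsilon)\le\delta$ on all instances, in all dimensions. Define $T_{\rm out}$ in the same way from the requirement $\PP(\|\nabla\Phi(\widehat x)\|>\epsilon)\le\delta$, with an arbitrary output rule. Define $T_{\rm blind}$ by allowing only blind rules.

\begin{theorem}\label{thm:tight}
Suppose $L\ge4\mu$. There is $\epsilon_0>0$, depending only on the constants in the assumptions, such that for $0<\epsilon\le\epsilon_0$ and $0<\delta\le10^{-3}$,
\[
T_{\rm avg}=\Theta\Bigl(\frac1{\epsilon^4}+\frac{\log(1/\delta)}{\epsilon^2}\Bigr),\qquad
T_{\rm out}=\Theta\Bigl(\frac{\log(1/\delta)}{\epsilon^4}\Bigr),\qquad
T_{\rm blind}=\Theta\Bigl(\frac1{\epsilon^4\delta^4}\Bigr).
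\]
Algorithm~\ref{alg} attains all three orders. If Assumption~\ref{a:bounded} is added, it does so without clipping, and the lower bounds on $T_{\rm avg}$ and $T_{\rm blind}$ remain valid.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} with $\omega=\epsilon/C$ gives the first two upper bounds. For the third, apply the first with $(\epsilon\delta/2,\delta/2)$ in place of $(\epsilon,\delta)$. Given a run with $\bar g_T\le\epsilon\delta/2$, Option~I fails with probability at most $\delta/2$.

Theorem~\ref{thm:lower}(a) gives $T_{\rm blind}\ge T_\epsilon/(320\delta)^4$. Since $\min\{1,(T_\epsilon/T)^{1/4}\}\ge e^{-T/T_\epsilon}$, Theorem~\ref{thm:lower}(b) gives $320\delta\ge\exp(-CT_{\rm out}\epsilon^4)$, which is the second lower bound.

It remains to bound $T_{\rm avg}$ from below. If $\PP(\bar g_T>\epsilon)\le\delta$, a uniformly random iterate has gradient norm above $1000\epsilon$ with probability at most $2/1000<1/320$. Theorem~\ref{thm:lower}(a) then forces $T\ge T_{1000\epsilon}=c\epsilon^{-4}$.

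The logarithmic term follows from a standard two-point argument. Start from the origin on the two instances
\[
\cL_\pm(x,y)=\tfrac L2x^2\pm2\epsilon x-\tfrac\mu2y^2,\qquad G_x=Lx+\tfrac{\sigma_x}2\xi,\qquad G_y=-\mu y,
\]
where $\xi\in\{-1,1\}$ has mean $\pm v$ and $v:=4\epsilon/\sigma_x\le1/2$. Both satisfy Assumptions~\ref{a:init}--\ref{a:bounded} for small $\epsilon$. The run is the same function of the seed and the samples on both instances. As $|\Phi_+'|+|\Phi_-'|\ge4\epsilon$, no run has $\bar g_T\le\epsilon$ for both. The Kullback--Leibler divergence per sample is $v\log\frac{1+v}{1-v}\le4v^2$. The Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \cite[Lemma~2.6]{tsybakov} gives $2\delta\ge\frac12\exp(-64T\epsilon^2/\sigma_x^2)$. Hence $T\ge c\epsilon^{-2}\log(1/\delta)$.
\end{proof}

The same results determine the worst-case moments of a blind output.

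\begin{cor}\label{cor:moments}
Suppose $L\ge4\mu$ and fix $s\ge1$. Among normalized schemes with blind output, the best worst-case value of $\E\|\nabla\Phi(\widehat x)\|^s$ under Assumptions~\ref{a:init}--\ref{a:noise} is $\Theta(T^{-1/4})$ as $T\to\infty$, with constants that also depend on $s$. The same holds if Assumption~\ref{a:bounded} is added.
\end{cor}

\begin{proof}
For the lower bound use Theorem~\ref{thm:lower}(a) with $\epsilon=\sqrt{L\Delta/2000}$. For the upper bound use Option~I with $\omega=T^{-1/4}$. On the event of Theorem~\ref{thm:upper}(a), the average of $g_t^s$ is at most $C^sT^{-1/4}$. On every run, Lemma~\ref{lem:smooth} gives $L_0+L_1g_{t+1}\le(1+L_1\eta_x)(L_0+L_1g_t)$, so $g_t\le C\exp(L_1T^{1/4})$. The complementary event therefore contributes at most $C^s\exp(sL_1T^{1/4}-c\sqrt T)$.
\end{proof}

In particular, such an output needs $\Theta(\epsilon^{-4})$ calls for $\E\|\nabla\Phi(\widehat x)\|\le\epsilon$, but $\Theta(\epsilon^{-8})$ calls for $\E\|\nabla\Phi(\widehat x)\|^2\le\epsilon^2$.

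The instances in Theorem~\ref{thm:lower}(a) have Lipschitz gradients and symmetric noise. In minimization, these two properties allow a smaller power of $1/\delta$.

\begin{prop}\label{prop:min}
Let $f$ have an $L$-Lipschitz gradient and $f(x^0)-\inf f\le\Delta$. Suppose that at every point the gradient noise is symmetric about zero and has variance at most $\sigma_x^2$. Run normalized SGD for $k=\lceil8L\Delta/(\epsilon\delta)^2\rceil$ steps of length $\eta=\epsilon\delta/(2L)$, with batch size $\lceil16\sigma_x^2/\epsilon^2\rceil$. Then a uniformly random one of its $k$ query points is $\epsilon$-stationary with probability at least $1-\delta$.
\end{prop}

\begin{proof}
Let $g$ be the current gradient, $Z$ the batch noise and $U(v):=v/\|v\|$. The map $U$ selects a subgradient of the norm and is therefore monotone. By symmetry,
\[
\E\langle g,U(g+Z)\rangle=\tfrac12\E\langle g,U(Z+g)-U(Z-g)\rangle\ge0 .
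\]
If $\|g\|>\epsilon$, this expectation is at least $\|g\|-2\E\|Z\|\ge\epsilon/2$. Summing the descent inequality gives
\[
\frac\epsilon2\,\PP(\|\nabla f(\widehat x)\|>\epsilon)\le\frac\Delta{\eta k}+\frac{L\eta}2\le\frac{\epsilon\delta}2 .\qedhere
\]
\end{proof}

With symmetric noise, a normalized scheme with blind output thus solves minimization problems in $\mathcal O(\epsilon^{-4}\delta^{-2})$ calls. By Theorem~\ref{thm:lower}(a), a noisy strongly concave inner problem raises the cost to order $\epsilon^{-4}\delta^{-4}$, for every inner solver allowed by Definition~\ref{def:scheme}.

\end{document}
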